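# The Cost of Redesigning a Linear Program for Max-Product Belief Propagation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Max-product belief propagation (BP) solves a linear program (LP) whenever three conditions of Park and Shin hold. An LP that violates them can often be repaired by copying variables, adding auxiliary ones or changing coordinates. We ask whether such a repair is always possible at moderate cost. The answer is no, already for bipartite vertex cover. There are bipartite graphs with $n$ vertices and maximum degree three for which every repaired model has size $2^{\Omega(n)}$, although the original LP is totally unimodular and has linear size. The same bound holds for every LP formulation with at most two nonzero entries per column. Such LPs need size $2^{\Omega(n/\log n)}$ even to approximate the optimum within a fixed factor $1+\varepsilon$. On the $r\times r$ grid the optimal size is $2^{\Theta(r)}$, and at bounded degree, quasi-polynomial size is possible exactly when the treewidth is polylogarithmic.

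## 1 Introduction

Max-product belief propagation (BP) is a message-passing method for finding a most likely assignment of a graphical model (GM). On GMs with cycles it comes with guarantees only in special cases, such as bipartite matching [2] and network flow [3]. Park and Shin [1] explained many of these cases by three conditions, C1–C3, on the GM and its linear programming (LP) relaxation.

They also proposed the conditions as a design principle. To satisfy them they duplicate variables, add auxiliary variables and apply linear changes of coordinates. One of their eight examples resists this treatment. For vertex cover they pass to the dual LP, which moves the vertex weights into the constraints, so that the model depends on the weights and has pseudo-polynomial size. On the natural primal model, BP can fail even when the LP is tight [4].

This suggests a question. *Can the vertex cover LP itself be redesigned to satisfy C1–C3, and how large must the new model be?* We study bipartite graphs, where the LP is integral and the problem is a minimum cut problem, so that computational hardness plays no role.

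### 1.1 Contribution

We give a general lower bound on the size of a redesigned model (Theorem 1). It allows factors of any arity described by any number of inequalities, and it allows dynamic programming inside a factor. On expanders and grids it matches the junction tree method up to a constant in the exponent.

The bound also applies, without C1 or C3, to all LPs with at most two nonzero entries per column. This class contains capacitated and generalized network flows, and the vertex cover LP has two nonzero entries per *row*. The two classes are dual, and one strongly polynomial algorithm solves both [5]. Nevertheless, an LP of the second kind can require exponential size as a projection of an LP of the first kind. Theorem 2 shows that this persists under approximation.

The closest earlier work is by Fiorini and Pashkovich [6]. They prove exponential lower bounds for *uncapacitated* flow formulations, ask for bounds in the capacitated case, and propose studying the expressive power of polymatroid intersection. Bounds for arbitrary LP formulations [7] cannot apply here, since our LP is already small. Korhonen [8] proves that pure dynamic programs for independent set need size exponential in the treewidth at bounded degree. Hertrich and Stargalla [9] treat dynamic programs with scalar multiplication. Those models do not include capacitated flows or matroid intersection. We know of no earlier superpolynomial bound for bipartite vertex cover in the models considered here.

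Several of our tools are borrowed. We pass to the cone at one vertex as in [10], use potentials as in [6], and use parse trees and a random solution as in [11, 8]. The argument for grids is the tangle argument of [12]. The proof of Theorem 2 uses expander pruning [13] and the telescoping of ball sizes from [14]. The main new step is to follow a difference of two solutions through the model, and to show that the linear identities violated by its partial sums reveal too much about the solutions.

### 1.2 Organization

Section 2 defines formulations and their size. Section 3 states the two theorems, and Section 4 applies the first. The proofs are in Sections 5 and 6.

## 2 Preliminaries

### 2.1 Graphical Model and Convergence Criteria

Following [1], we consider GMs of the form
$$\Pr[x]\ \propto\ \prod_i e^{-w_ix_i}\prod_\alpha\psi_\alpha(x_\alpha),\qquad x\in\{0,1\}^N,$$
where the factor $\psi_\alpha$ is the indicator of a system $A_\alpha x_\alpha\ge b_\alpha$. The associated LP minimizes $w\cdot x$ over
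$$Q=\{x\in[0,1]^N: A_\alpha x_\alpha\ge b_\alpha\text{ for all }\alpha\}.$$
We allow unary factors and repeated scopes, and assume that each variable lies in some factor. A variable is *private* if it lies in one factor and *shared* if it lies in two. By [1, Theorem 1], BP converges to $x^*$ under the following conditions.

- **C1.** The LP has a unique optimum $x^*$, which is integral.
- **C2.** Each variable lies in at most two factors.
- **C3.** Let $x_\alpha$ satisfy factor $\alpha$, and let $x_i\ne x_i^*$ for some $i\in\alpha$. Then there is a set $I\subseteq\alpha$, containing $i$ and at most two shared variables in total, such that swapping the entries of $x_\alpha$ and $x^*_\alpha$ on $I$ gives two satisfying assignments.

A single factor containing all variables satisfies C2 and C3 trivially, but its message update is the original problem. Private variables must therefore be charged for, and we charge only the cost of a dynamic program.

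A *circuit* is an acyclic network in which each gate $g$ generates a finite set $X_g$ of vectors. An input gate generates one arbitrary vector. Every other gate generates the union or the Minkowski sum of the sets of its two predecessors. Let $\tau_\alpha\ge1$ be the least integer such that, for each assignment to the shared variables of $\alpha$, the set of satisfying completions is empty or is generated by a circuit with at most $\tau_\alpha$ gates. The *size* of the GM is
$$N+\sum_\alpha\tau_\alpha .$$
A factor without private variables costs $1$, however complicated it is.

### 2.2 Formulations of Vertex Cover

Let $G$ be a bipartite graph on $n$ vertices, properly colored black and white. For $c\in\mathbb R_+^{V(G)}$, let $\mathrm{opt}(c)$ be the minimum weight of a vertex cover. A *formulation with ratio $1+\varepsilon$* is a polyhedron $Q\subseteq\mathbb R^N$ together with an affine map $\pi:\mathbb R^N\to\mathbb R^{V(G)}$ such that
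$$\mathrm{opt}(c)\le\min_{x\in Q}c\cdot\pi(x)\le(1+\varepsilon)\,\mathrm{opt}(c)\qquad\text{for all }c\ge0. \tag{1}$$
It is *exact* if $\varepsilon=0$. We consider two kinds.

- A **BP formulation** is an exact formulation in which $Q$ comes from a GM and, for every $c\ge0$, Conditions C1–C3 hold for some weights $w$ arbitrarily close to the linear part of $c\cdot\pi$. This permits the tie-breaking noise used in [1]. Its size is that of the GM.
- A **two-sparse formulation** has $Q=\{x: b\le Ax\le b',\ l\le x\le l'\}$, where the real matrix $A$ has at most two nonzero entries per column and bounds may be infinite. Its size is $N$.

The LPs on which BP is run in [1] have the two-sparse form in all examples except the one with odd cycles.

## 3 Lower Bounds on the Size of Formulations

### 3.1 Exact and Approximate Formulations

We say that $G$ *hosts* a graph $H$ if there are distinct black vertices $v_i$ for $i\in V(H)$, and a $v_i$–$v_j$ path $P_e$ for each edge $e=ij$ of $H$, such that:

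- no edge of $G$ joins $P_e$ to $P_{e'}$ when $e\cap e'=\emptyset$;
- no edge of $G$ joins $P_e$ to $v_i$ when $i\notin e$.

For example, the *subdivision* of $H$, obtained by placing a white vertex on each edge, hosts $H$.

A graph is *$k$-splittable* if there is a rooted binary tree labelled by vertex sets with the following properties. The root contains all non-isolated vertices, each internal label is the union of the labels of its children, each leaf has at most $k$ vertices, and at most $k$ edges leave each label.

**Theorem 1.** *Let $H$ have $m$ vertices and maximum degree at most four. Obtain $S$ from $V(H)$ by deleting each vertex independently with probability $\eta\in(0,1)$. Suppose that, for some $k>0$:*

- *H1. $G$ hosts $H$.*
- *H2. The induced graph $H[S]$ is $k$-splittable with probability at most $1/2$.*

*Then every BP formulation and every exact two-sparse formulation for $G$ has size at least*
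$$\frac{e^{\eta^2k/28}}{10m}.$$

Call a graph on $m$ vertices an *$h$-expander* if at least $h\min(|Z|,m-|Z|)$ edges leave every vertex set $Z$. For some fixed $h\in(0,1]$, cubic $h$-expanders exist for all large even $m$ [15].

**Theorem 2.** *For every $h\in(0,1]$ there is $\varepsilon>0$ with the following property. If $G$ is the subdivision of a cubic $h$-expander, then every two-sparse formulation for $G$ with ratio $1+\varepsilon$ has size $2^{\Omega(n/\log n)}$.*

### 3.2 Remarks on Theorems 1 and 2

The standard upper bounds are as follows. Write $\mathrm{tw}$ and $\mathrm{pw}$ for the treewidth and pathwidth of $G$.

**Lemma 3.** *$G$ has a BP formulation of size $2^{O(\mathrm{tw}+1)}n$. It also has a formulation of size $2^{O(\mathrm{pw}+1)}n$ that is both a BP formulation and two-sparse.*

*Proof.* For the first, use one factor describing the vertex cover polytope. The usual dynamic program on a tree decomposition is a circuit generating all covers.

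For the second, the dynamic program on a path decomposition is an acyclic network whose source–sink paths correspond to covers. Let $Q$ be its unit flow polytope, and let $\pi(x)_v$ be the flow on the arcs that put $v$ into the cover. Condition C1 holds for generic weights, C2 is clear, and C3 holds by [1, Lemma 3]. ∎

On graphs of maximum degree three, the natural LP has three nonzero entries per column, so "two" cannot be increased. Some restriction on $\varepsilon$ is also needed. For a subdivision, the map $y_i=x_i$, $y_{ij}=2-x_i-x_j$ on the unit cube has ratio $2$.

The theorems concern models whose constraints are independent of $c$ and whose solutions are read off affinely. They do not exclude dualization, nonlinear decoding, or convergence of BP for reasons other than C1–C3. We prove Theorem 2 only for two-sparse formulations.

## 4 Applications of Theorem 1

In this section, "formulation" means a BP formulation or an exact two-sparse formulation.

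### 4.1 Example I: Expanders

**Corollary 4.** *For subdivisions of cubic $h$-expanders with $h$ fixed, the minimum size of a formulation is $2^{\Theta(n)}$.*

*Proof.* Here $n=5m/2$. Take $\eta=h/100$ and $k=hm/4$. With probability at least $1/2$, at most $2\eta m$ vertices are deleted. Then at most $6\eta m$ edges are lost, and $H[S]$ has at least $m-8\eta m\ge m/3$ non-isolated vertices.

Suppose that this graph is $k$-splittable, and take a lowest label with at least $m/3$ vertices. It is not a leaf, so it has fewer than $2m/3$ vertices. At least $hm/3-6\eta m>k$ edges of $H[S]$ leave it, a contradiction. Thus H2 holds. Lemma 3 gives the upper bound. ∎

### 4.2 Example II: Grids

**Corollary 5.** *If $G$ hosts the $r\times r$ grid, every formulation has size $2^{\Omega(r)}$. If $G$ is the $r\times r$ grid, the minimum size is $2^{\Theta(r)}$.*

*Proof.* Let $H$ be the $r\times r$ grid with $r\ge6$, and take $\eta=24^{-8}$ and $k=r/7$.

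A minimal edge set separating the left and right columns corresponds to a path in the planar dual. It has $\ell\ge r$ edges, and there are at most $r3^\ell$ such sets for each $\ell$. If at least half of its edges are lost, then at least $\ell/8$ of its at most $2\ell$ ends were deleted. This has probability at most $4^\ell\eta^{\ell/8}=6^{-\ell}$. Summing over all such sets in both directions gives at most $4r2^{-r}\le1/2$.

Outside this event, Menger's theorem gives at least $r/2$ edge-disjoint horizontal crossings in $H[S]$, and at least $r/2$ edge-disjoint vertical ones. Each horizontal crossing meets each vertical one. Call a vertex set *large* if it contains one of these horizontal crossings.

Suppose that $H[S]$ is $k$-splittable. The root is large and no leaf is. Let $Z=Z_1\cup Z_2$ be a large label with children $Z_1,Z_2$. Since $3k<r/2$, some vertical crossing uses no edge leaving $Z$, $Z_1$ or $Z_2$. It meets $Z$, so it lies within one child, say $Z_1$. A horizontal crossing using no edge leaving $Z_1$ then lies within $Z_1$. So every large internal label has a large child, a contradiction. Thus H2 holds.

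Finally, the $r\times r$ grid has pathwidth $r$, and it contains the subdivision of the $\lceil r/2\rceil\times\lceil r/2\rceil$ grid as an induced subgraph. ∎

### 4.3 Example III: Graphs of Bounded Degree

**Corollary 6.** *For bipartite graphs of bounded degree and sufficiently large treewidth, every formulation has size $2^{\Omega(\mathrm{tw}^{1/10})}$. Hence a class of bipartite graphs of bounded degree has formulations of quasi-polynomial size if and only if its treewidth is polylogarithmic.*

*Proof.* Korhonen [16] proves that there is a function $f(r,\Delta)=O(r^{10}+2^{\Delta^5})$ such that treewidth at least $f(r,\Delta)$ and maximum degree at most $\Delta$ force an $r\times r$ grid as an induced minor. So $G$ has a $4r\times4r$ grid as an induced minor, with $r=\Omega(\mathrm{tw}^{1/10})$.

Merge its branch sets in $2\times2$ blocks. Each block is connected and contains a black vertex. Choose the vertices $v_i$ in the blocks with both coordinates odd, and route each $P_e$ within three consecutive blocks. This shows that $G$ hosts the $r\times r$ grid, so Corollary 5 applies. The converse follows from Lemma 3 and $\mathrm{pw}=O(\mathrm{tw}\log n)$. ∎

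### 4.4 Example IV: Matroid Intersection

**Corollary 7.** *Let $G$ be as in Corollary 4. If its vertex cover polytope is an affine image of the common base polytope of two matroids on $N$ elements, then $N=2^{\Omega(n)}$.*

*Proof.* Use the two base polytopes as factors. Their intersection is integral by Edmonds' theorem, and C3 follows from symmetric base exchange [17]. This is a BP formulation of size $N+2$. ∎

## 5 Proof of Theorem 1

We first translate (1) into a statement about covers.

**Lemma 8.** *In a formulation with ratio $1+\varepsilon$, every $y\in\pi(Q)$ satisfies $y\ge0$ and $y_u+y_v\ge1$ for all edges $uv$. For every cover $U$, some $x\in Q$ has $\pi(x)\le(1+\varepsilon)\chi^U$. In a BP formulation, $x$ can be chosen integral and such that C3 holds with $x^*=x$.*

*Proof.* The first statement is (1) for $c=\chi^{\{v\}}$ and $c=\chi^{\{u,v\}}$. If the second failed, a vector $c\ge0$ would strictly separate $(1+\varepsilon)\chi^U$ from $\pi(Q)+\mathbb R_+^{V(G)}$, contradicting (1).

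For the third, we may assume that $U$ is minimal, so that each $u\in U$ has a neighbor $u'\notin U$. Let $c$ be $1$ on $U$ and $n+1$ elsewhere. For $y\in\pi(Q)$,
$$c\cdot y\ge\sum_{u\in U}(y_u+y_{u'})+\sum_{v\notin U}y_v\ge|U|,$$
with equality only if $y=\chi^U$. By (1), every minimizer of $c\cdot\pi$ therefore maps to $\chi^U$. For $w$ close enough to the linear part of $c\cdot\pi$, every $w$-optimal vertex of $Q$ is such a minimizer. Choose such a $w$ satisfying C1–C3. ∎

Write $H=(V,E)$ and orient its edges arbitrarily. We define affine functions of $x$ through $y=\pi(x)$. For $i\in V$, let $f_i=y_{v_i}$. For $e=ij$, let $f_e^+$ and $f_e^-$ be the sums of the slacks $y_u+y_v-1$ over the odd-numbered and the even-numbered edges $uv$ of $P_e$, counted from $v_i$.

These functions are nonnegative on $Q$. Collect them into an affine map $f$ with values in $\mathbb R^\Phi$, and let $L$ be its linear part. Define $\partial:\mathbb R^\Phi\to\mathbb R^E$ by
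$$(\partial r)_e=r_i-r_j-r_e^++r_e^-\qquad(e=ij).$$
Each $P_e$ has even length, so its slacks telescope. Hence $\partial f\equiv0$ and $\partial L=0$.

Given $S\subseteq V$, call an edge *inside* if both ends lie in $S$, and *outside* if neither does. Consider the white vertices of the paths of inside edges, the black vertices of the paths of outside edges, and the vertices $v_i$ with $i\notin S$. By H1 they form an independent set. Apply Lemma 8 to its complement, and call the resulting point $x^S$. It has two properties.

- **P1.** $f_i(x^S)=0$ for $i\notin S$, and $f_i(x^S)\ge1$ if $i$ is an end of an inside edge.
- **P2.** If $e$ is inside or outside, every edge of $P_e$ has slack at most $\varepsilon$ at $x^S$.

For the rest of this section $\varepsilon=0$, so $f(x^\emptyset)=0$. Let $s$ be the size of the formulation. The following lemma is proved in Section 5.1.

**Lemma 9.** *There are at most $18s^3$ vectors in $\mathbb R_+^\Phi$, called atoms, and a family $\mathcal W$ of at most $40s^4$ subspaces of $\mathbb R^E$ of dimension at most four, with the following property. For every $S$ there is a binary tree labelled by vectors such that:*

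1. *the root is $f(x^S)$, and each internal label is the sum of the labels of its children;*
2. *each leaf is zero or a positive multiple of an atom;*
3. *for every label $r$, the vector $\partial r$ lies in a member of $\mathcal W$.*

The vectors of one member of $\mathcal W$ have at most $(|E|+1)^4\le81m^4$ different supports. Indeed, the zero set of a vector is determined by a basis chosen from the coordinate functionals that vanish on it.

Put $Z(r)=\{i\in V:r_i>0\}$. Call $S$ *typical* if:

- no atom $r$ has $|Z(r)|>k$ and $Z(r)\subseteq S$;
- every vector in $\bigcup\mathcal W$ with more than $k$ nonzero entries is nonzero on some outside edge.

A set of more than $k$ edges contains a matching with at least $k/7$ edges, and these are outside independently with probability $\eta^2$. So $S$ is atypical with probability at most
$$18s^3(1-\eta)^k+40\cdot81\,s^4m^4(1-\eta^2)^{k/7}\le3300(sm)^4e^{-\eta^2k/7}. \tag{2}$$

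Let $S$ be typical, and replace each label $r$ of its tree by $Z(r)$. Since $0\le r\le f(x^S)$, Property P1 gives $Z(r)\subseteq S$. Sums become unions, the root contains every non-isolated vertex of $H[S]$, and every leaf has at most $k$ vertices.

By P2, $r_e^\pm=0$ on inside and outside edges. Thus $\partial r$ vanishes on all outside edges, and so it has at most $k$ nonzero entries. On an inside edge $ij$ it equals $r_i-r_j$, which is nonzero if the edge leaves $Z(r)$. Hence $H[S]$ is $k$-splittable.

By H2, the bound (2) is at least $1/2$. Since $6600<10^4$, Theorem 1 follows. ∎

### 5.1 Proof of Lemma 9

**Claim 10.** *Let $B$ have $q$ columns, each with at most two nonzero entries, and let $Bd=0$. Then $d$ is the sum of a sequence of at most $q^2$ vectors, each with a single nonzero coordinate agreeing in sign with $d$, such that $B$ maps every partial sum to a vector with at most four nonzero entries.*

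*Proof.* By the standard conformal decomposition, $d$ is a sum of at most $q$ kernel vectors of minimal support that agree with $d$ in sign. It suffices to order the support of one of them.

Restrict $B$ to this support. If $p$ nonzero rows remain, there are at most $p+1$ columns, and so at most $2p+2$ nonzero entries. Every remaining row has at least two nonzero entries. Hence at most two rows have more than two.

Regard each of the other rows as an edge between its two columns. The resulting multigraph consists of paths and cycles. List the columns along these, one component at a time. An initial segment cuts at most two edges, and the row of an uncut edge sums to zero on the segment. ∎

Put $x^*=x^\emptyset$.

**Claim 11.** *There is a matrix $B$ with at most $2s$ rows and at most two nonzero entries in each column $B_a$, and for each column a circuit with output set $X_a$, with at most $6s^3$ gates in total, such that the cone*
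$$K=\Big\{\sum_t\lambda_tz_t:\ \lambda_t\ge0,\ z_t\in X_{a_t},\ \sum_t\lambda_tB_{a_t}=0\Big\}$$
*lies in $\operatorname{cone}(Q-x^*)$ and contains every $x^S-x^*$.*

*Proof.* Consider first a two-sparse formulation. After deleting zero rows and adding slack variables, $Q$ is the intersection of a box with the kernel of a matrix $A'$. This matrix has at most $2N$ rows, at most $3N$ columns, and at most two nonzero entries per column. For each signed unit vector $z$ that points into the box at $x^*$, take the column $A'z$ with the set $\{z\}$. Then $K=\operatorname{cone}(Q-x^*)$.

Now consider a BP formulation. A *move* of $\alpha$ is a vector $x_\alpha-x_\alpha^*$, with $x_\alpha$ satisfying $\alpha$, that is nonzero on at most two shared variables. Give $B$ one row for each shared variable, and order the two factors of that variable.

Create a column for each pair $(\alpha,I)$ such that some move of $\alpha$ changes exactly the shared variables in $I$. Its entry in row $i\in I$ is $+1$ if $\alpha$ is the first factor of $i$, and $-1$ otherwise. Its other entries are zero. Its set consists of all these moves, with shared coordinates halved and zeros outside $\alpha$. This is a translate of a set of completions, so it needs at most $\tau_\alpha+2$ gates. The total is at most $(N+1)^2\sum_\alpha3\tau_\alpha\le3s^3$.

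Let $z\in K$. The equation in row $i$ says that the moves changing $x_i$ have the same total weight in both factors of $i$. They all change $x_i$ in the same direction. So each $z_\alpha$ is a nonnegative combination of moves of $\alpha$. For small $\theta>0$, each $x_\alpha^*+\theta z_\alpha$ is then a convex combination of satisfying assignments, and $x^*+\theta z\in Q$.

Conversely, repeated use of C3 writes each $x^S_\alpha-x^*_\alpha$ as a sum of moves with disjoint supports. Every changed shared variable occurs in exactly one of these moves in each of its factors. Hence $x^S-x^*\in K$. ∎

For a gate $g$, let $\mu(g)\in\mathbb R^\Phi$ be the coordinatewise minimum of $Lz$ over $z\in X_g$. Write $\mu(a)$ for this vector at the output gate of column $a$.

Since $f\ge0$ on $Q$ and $f(x^*)=0$, we have $Lz\ge0$ on $K$. Choosing minimizers for one coordinate at a time shows that $\sum_a\lambda_a\mu(a)\ge0$ whenever $\lambda\ge0$ and $B\lambda=0$. By Farkas' lemma, there is a matrix $\Pi$ with $\mu(a)\ge\Pi B_a$ for every $a$.

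The atoms are the vectors $\mu(a)-\Pi B_a$, and the vectors $\mu(g')-\mu(g)$ for each predecessor $g'$ of a union gate $g$. They are nonnegative, and there are at most $18s^3$ of them. The family $\mathcal W$ consists of:

- the span of $\partial r$, for each atom $r$;
- the span of $\partial\mu(g)$, for each gate $g$;
- the span of each set of at most four columns of $\partial\Pi$.

It has at most $18s^3+6s^3+16s^4\le40s^4$ members.

For $z\in X_g$ we build a tree with root $Lz-\mu(g)$ by induction. At an input gate this vector is zero. At a sum gate it is the sum of the corresponding vectors of the two predecessors. At a union gate with $z\in X_{g'}$, it is $Lz-\mu(g')$ plus an atom. In all cases its image under $\partial$ is $-\partial\mu(g)$. At the output of column $a$, adding one more atom gives $Lz-\Pi B_a$, whose image is $-\partial\Pi B_a$.

Finally, write $x^S-x^*=\sum_t\lambda_tz_t$ as in Claim 11. By Claim 10, we may split and reorder the terms so that every partial sum $\beta$ of the vectors $\lambda_tB_{a_t}$ has at most four nonzero entries. Add the scaled trees for $\lambda_t(Lz_t-\Pi B_{a_t})$ in this order. Each partial sum has image $-\partial\Pi\beta$, and the total is $L(x^S-x^*)=f(x^S)$. This proves Lemma 9. ∎

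## 6 Proof of Theorem 2

When $\varepsilon>0$, the slacks in P2 need not vanish, and supports alone no longer suffice. We instead examine the partial sums at all time scales. From a short record of them we obtain many edges, almost none of which is outside.

Let $H=(V,E)$ be a cubic $h$-expander on $m$ vertices, and let $G$ be its subdivision. We keep the notation $f$, $\partial$ and $x^S$. Implicit constants depend only on $h$, and logarithms are natural unless a base is shown. Assume $\varepsilon\le1$ and, after adding unused variables, $N\ge m$. The three lemmas below are proved in Sections 6.1–6.3.

**Lemma 12.** *There are at most $3N$ subsets of $V$, and a family $\mathcal W$ of $N^{O(1)}$ subspaces of $\mathbb R^E$ of dimension at most six, with the following property. For every $S$ there is a polygonal curve $r:[0,1]\to\mathbb R^\Phi$ from $0$ to $f(x^S)-f(x^\emptyset)$, with at most $9N^2$ pieces, such that:*

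1. *each coordinate $r_\varphi$ has total variation at most $f_\varphi(x^S)+f_\varphi(x^\emptyset)$;*
2. *$\partial r(t)\in\bigcup\mathcal W$ for all $t$;*
3. *on each piece, the set of $i\in V$ with $r_i$ nonconstant is empty or one of the given subsets.*

**Lemma 13.** *There is $\kappa=\kappa(h)\in(0,1/8]$ with the following property. Let $Y_{l+1}=Y_l+\xi_lD_l$ for $0\le l<J$, where the $\xi_l$ are independent fair signs and $D_l$ depends only on $\xi_0,\dots,\xi_{l-1}$. Suppose that $Y_0\in[0,2]^V$ is fixed with $\|Y_0\|_1\ge m/2$, and that always $Y_l\ge0$ and $\|Y_l\|_1\le14m$. Let $F$ be the set of edges $ij$ such that $|Y(i)-Y(j)|>1$ for one of the vectors $Y=Y_l\pm D_l$. Then*
$$\mathbb E|F|+\mathbb E|\operatorname{supp}Y_J|\ge\kappa m.$$

Set $\eta=\kappa/8$ and $\varepsilon=\eta^2\kappa/10^4$. Choose $S$ as in Theorem 1, with one curve fixed for each $S$. By P1, P2 and Lemma 12(1):

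- each $r_i$ is nondecreasing from $0$ to $f_i(x^S)\le2$, and is identically zero if $i\notin S$;
- each $r_e^\pm$ has variation at most $4$, and at most $2\varepsilon$ if $e$ is inside or outside.

The curve therefore has $\ell_1$-length at most $14m$. Parametrize it at constant speed, and extend it by $r(t+1)=r(t)+r(1)$. Then $b(t)=\partial r(t)$ has period one, satisfies $\|b(t)\|_\infty\le12$, and is $14m$-Lipschitz in $\ell_\infty$.

Let $J=\lceil\log_2(9N^2m)\rceil$. Independently of $S$, choose $t_0$ uniformly in $[0,1)$, put $I_0=[t_0,t_0+1]$, and let $I_{l+1}$ be a uniformly random half of $I_l$. The *slope* of a function on an interval is its increment divided by the length.

**Lemma 14.** *For each $l<J$, the values of $b$ at the two endpoints and the midpoint of $I_l$ can be approximated within $2^{-l}/32$ in $\ell_\infty$, in such a way that the list of all approximations has entropy $O(\log m\log N)$.*

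Let $Y_l(i)$ be the slope of $r_i$ on $I_l$. Given $S$ and $t_0$, this process has the form in Lemma 13, and $Y_l\pm D_l$ are the slopes on the two halves of $I_l$. By P1, the requirement $\|Y_0\|_1\ge m/2$ holds whenever $|V\setminus S|\le m/8$. This has probability at least $1-8\eta$. Since $\kappa\le1/8$,
$$\mathbb E|F|+\mathbb E|\operatorname{supp}Y_J|\ge(\kappa-\eta)m. \tag{3}$$

Except with probability $1/m$, the interval $I_J$ lies within one piece. Then $\operatorname{supp}Y_J$ is empty or one of the sets of Lemma 12, and it lies in $S$. A fixed set with more than $\eta^{-1}\log(3Nm)$ vertices lies in $S$ with probability at most $1/(3Nm)$. Hence
$$\mathbb E|\operatorname{supp}Y_J|=O(\log N). \tag{4}$$

For an edge $e$, consider $2^l$ times the sum of the variations of $r_e^+$ and $r_e^-$ on $I_l$. This is a nonnegative martingale. Call $e$ *noisy* if it ever exceeds $1/16$. For an inside or outside edge it starts at a value at most $4\varepsilon$, so Doob's inequality bounds the probability of being noisy by $64\varepsilon$. The expected number of noisy inside or outside edges is at most $96\varepsilon m$.

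The list in Lemma 14 gives the slope of $b_e$ on each half of each $I_l$ up to an error of $1/8$. Let $\widehat F$ be the set of edges for which one of these estimates exceeds $1/2$ in absolute value.

If $e=ij$ is not noisy, the slopes of $b_e$ and $r_i-r_j$ on each such half differ by at most $1/8$. So $\widehat F$ contains every non-noisy edge of $F$, and no non-noisy outside edge. In expectation, at most $3\eta m$ edges are neither inside nor outside. Let $\mathrm{Out}(S)$ denote the set of outside edges. Then (3) and (4) give
$$\mathbb E|\widehat F|\ge(\kappa/2-96\varepsilon)m-O(\log N),\qquad \mathbb E|\widehat F\cap\mathrm{Out}(S)|\le96\varepsilon m. \tag{5}$$

It remains to compare this with the entropy of $\widehat F$. For a fixed edge set $T$, put
$$\Psi(T,S)=\eta^2|T|/10-|T\cap\mathrm{Out}(S)|.$$
The set $T$ contains a matching with at least $|T|/5$ edges, so
$$\mathbb E\,e^{\Psi(T,S)}\le e^{\eta^2|T|/10}(1-\eta^2/2)^{|T|/5}\le1.$$
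Let $p(T)=\Pr[\widehat F=T]$. Then
$$\mathbb E\big[p(\widehat F)e^{\Psi(\widehat F,S)}\big]\le\sum_Tp(T)\,\mathbb E\,e^{\Psi(T,S)}\le1.$$
By Jensen's inequality, $\mathbb E\,\Psi(\widehat F,S)$ is at most the entropy of $\widehat F$. Since $\widehat F$ is a function of the list, (5) and Lemma 14 yield
$$\eta^2\kappa m/40-O(\log N)\le O(\log m\log N).$$
Thus $\log N=\Omega(m/\log m)$. As $n=5m/2$, this proves Theorem 2. ∎

### 6.1 Proof of Lemma 12

As in Claim 11, write $Q$ as the intersection of a box with the kernel of $A'$. Each $f_\varphi$ is bounded below on $Q$. By LP duality, there is a matrix $R=L-\Pi A'$ such that, for each $\varphi$, the minimum of $R_\varphi x$ over the box equals the minimum of $L_\varphi x$ over $Q$.

Let $o$ be a minimizer of $R_\varphi x$ over the box. For $x\in Q$,
$$\sum_a|R_{\varphi a}|\,|x_a-o_a|=R_\varphi(x-o)=f_\varphi(x)-\min_Qf_\varphi\le f_\varphi(x).$$
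For $d=x^S-x^\emptyset$, the triangle inequality gives
$$\sum_a|R_{\varphi a}|\,|d_a|\le f_\varphi(x^S)+f_\varphi(x^\emptyset). \tag{6}$$

Let $d(t)$ be the polygonal curve through the partial sums that Claim 10 provides for $d$, and put $r(t)=Rd(t)$. This curve ends at $Rd=Ld$. Each coordinate of $d(t)$ is monotone, so (6) gives the first property. We have $\partial r(t)=-\partial\Pi A'd(t)$, and $A'd(t)$ has at most $4+2$ nonzero entries. This gives the second. On each piece only one coordinate $a$ moves, so the third holds with the sets $\{i\in V:R_{ia}\ne0\}$. ∎

### 6.2 Proof of Lemma 13

Let $F_l$ be the part of $F$ arising from the vectors $Y_j\pm D_j$ with $j\le l$. It is determined before $\xi_l$ is drawn. We construct decreasing vertex sets $\Gamma_l$, also determined before $\xi_l$, starting from $\Gamma_{-1}=V$.

If $|F_l|>hm/12$, put $\Gamma_l=\emptyset$. Otherwise start from $\Gamma_{l-1}$ and repeat the following step as long as possible. Delete a nonempty set $Z$ that contains at most half of the current vertices and is joined to the other current vertices by fewer than $h|Z|/4$ edges not in $F_l$.

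Let $C$ be the set of all vertices deleted so far. At most $|F_l|+h|C|/4$ edges of $H$ leave $C$. If $|C|\le m/3$ before a step, then $|C|\le2m/3$ afterwards, so at least $h|C|/2$ edges leave it. Therefore $|C|\le4|F_l|/h\le m/3$ throughout.

It follows that $|V\setminus\Gamma_l|\le12|F_l|/h$ in both cases. Moreover, a nonempty $\Gamma_l$ has at least $2m/3$ vertices, and $H[\Gamma_l]-F_l$ is an $h/4$-expander.

Let $a_l$ be the mean of $D_l$ on $\Gamma_l$, or zero if $\Gamma_l$ is empty. Cheeger's inequality [18] says that an $h'$-expander of maximum degree three has Laplacian spectral gap at least $h'^2/6$. Thus
$$\sum_{i\in\Gamma_l}(D_l(i)-a_l)^2\le\frac{96}{h^2}\sum_{ij\in E\setminus F_l}(D_l(i)-D_l(j))^2. \tag{7}$$

For a fixed edge $ij$, stop the martingale $Y_l(i)-Y_l(j)$ at the first $l$ with $ij\in F_l$. The stopped process is constant or stays in $[-1,1]$. So its expected sum of squared increments is at most $1$. Define
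$$W_l(i)=\sum_{j<l}\xi_j\,\mathbf 1[i\in\Gamma_j]\,(D_j(i)-a_j),\qquad M_l=\sum_{j<l}\xi_ja_j.$$
Summing (7) gives $\mathbb E\|W_J\|_2^2=O(m)$. Doob's inequality then gives $\mathbb E\max_l\|W_l\|_2^2=O(m)$.

For $i\in\Gamma_{l-1}$ we have $Y_l(i)=Y_0(i)+M_l+W_l(i)$. Averaging over a nonempty $\Gamma_{l-1}$ gives
$$M_l\le21+\|W_l\|_2/\sqrt{2m/3}.$$
Let $\sigma_i$ be the first $l<J$ with $i\notin\Gamma_l$, or $J$ if there is none. Then
$$0\le Y_{\sigma_i}(i)\le23+\max_l\|W_l\|_2/\sqrt{2m/3}+|W_J(i)|,$$
and so $\mathbb E\sum_iY_{\sigma_i}(i)^2=O(m)$.

The stopped vector is supported on $(V\setminus\Gamma_{J-1})\cup\operatorname{supp}Y_J$. Optional stopping and the Cauchy–Schwarz inequality give
$$(m/2)^2\le\Big(\mathbb E\sum_iY_{\sigma_i}(i)\Big)^2\le O(m)\Big(\frac{12}h\,\mathbb E|F|+\mathbb E|\operatorname{supp}Y_J|\Big).$$
This proves Lemma 13. ∎

### 6.3 Proof of Lemma 14

All distances are in $\ell_\infty$. Put $\rho_l=2^{-l}/100$ for every integer $l$. The members of $\mathcal W$ have bounded dimension, and $1/\rho_J=N^{O(1)}$. So the points of $\bigcup\mathcal W$ of norm at most $12$ have a $\rho_J$-net $\mathcal N$ of size $N^{O(1)}$.

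Let $u(t)$ be the point of $\mathcal N$ nearest to $b(t)$, with a fixed rule for ties. Let $\nu(z,\rho)$ be the number of points of $\mathcal N$ within distance $\rho$ of $z$.

For each $l$, scan $\mathcal N$ in decreasing order of $\nu(\cdot,\rho_l)$. Keep a point if it is farther than $2\rho_l$ from all points kept so far. The balls of radius $\rho_l$ around the kept points are disjoint. Each $u\in\mathcal N$ is within $2\rho_l$ of a kept point $q_l(u)$ with $\nu(q_l(u),\rho_l)\ge\nu(u,\rho_l)$. At level $l$ we approximate $b(t)$ by $q_l(u(t))$. The error is at most $3\rho_l\le2^{-l}/32$.

Let $z$ be the approximation already listed for the midpoint of $I_{l-1}$, with $z=0$ if $l=0$. For $t\in I_l$, the Lipschitz bound gives
$$\|u(t)-z\|_\infty\le(1400m+7)\rho_l.$$
Put $\Lambda=1500m$. The ball of radius $\rho_l$ around $q_l(u(t))$ lies in the ball of radius $\Lambda\rho_l$ around $z$. The latter lies in the ball of radius $2\Lambda\rho_l$ around $u(t)$.

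Consider the kept points $q$ whose balls lie in this ball around $z$. The weights $\nu(q,\rho_l)/\nu(z,\Lambda\rho_l)$ sum to at most one over them. By Gibbs' inequality, the entropy of $q_l(u(t))$ given $z$ is at most
$$\mathbb E\log\frac{\nu(u(t),2\Lambda\rho_l)}{\nu(u(t),\rho_l)}.$$

Because of the shift $t_0$, every listed time $t$ is uniform modulo one and independent of $S$. So all the points $u(t)$ have the same distribution; let $u$ have this distribution. With $j=\lceil\log_2(2\Lambda)\rceil$, the chain rule bounds the entropy of the list by the telescoping sum
$$3\,\mathbb E\sum_{l=0}^{J-1}\big(\log\nu(u,\rho_{l-j})-\log\nu(u,\rho_l)\big)\le3j\log|\mathcal N|=O(\log m\log N).$$
This proves Lemma 14. ∎

## 7 Conclusion

Copies, auxiliary variables and linear changes of coordinates cannot replace the dualization of vertex cover in [1] at subexponential cost. On expanders and grids, no formulation satisfying C1–C3 improves on dynamic programming by more than a constant in the exponent. It remains open whether Theorem 2 extends to all factors satisfying C3, and whether the exponent in Corollary 6 can be made linear in the treewidth, as it is for pure dynamic programs [8].
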